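# LIMITS TO EXTRAPOLATION IN BARRIER FUNCTION METHODS NEAR A DEGENERATE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a fixed non-degenerate problem, polynomial extrapolation from $k$ minima of the log barrier function with parameters of size $r$ has error $O(r^k)$, but the constant grows as degeneracy is approached. We ask what an arbitrary procedure, nonlinear and adaptive, can achieve from the same exact data. We consider the analytic problems near a given one which has a regular local solution with $d\ge1$ degenerate constraints. If the parameters are at least $r$, every procedure has worst-case error at least a constant times $r^\rho$. The exponent $\rho$ is explicit, equals $\frac12$ for $k\le d$, and lies between $k/2^d$ and $k/2^d+(d-1)/4$. It is attained, uniformly in the distance from degeneracy, when the small multipliers are positive and their direction and the reduced Hessian are close to a generic pair. For such problems and sufficiently small parameters we also find the best power of the degeneracy measure in the error. The power given by Jittorntrum and Osborne for polynomial extrapolation is the best possible exactly when $k\le d$.

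## 1. Introduction

We are concerned with estimating a solution of the mathematical programming problem

$$\min f(x)\quad\text{subject to}\quad g_i(x)\ge0,\quad i=1,\dots,m,\qquad x\in\mathbb R^n, \tag{1.1}$$

from minima $x(r)$ of the barrier function $f(x)-r\sum_i\log g_i(x)$. These minima and the multiplier estimates $u(r)$ satisfy

$$\nabla f(x)-\sum_{i=1}^m u_i\nabla g_i(x)=0,\qquad u_ig_i(x)=r,\quad i=1,\dots,m. \tag{1.2}$$

We identify the problem with $P=(f,g_1,\dots,g_m)$ and write $L=f-\sum u_ig_i$. At a Kuhn–Tucker point, let $I_1$ index the active constraints with positive multipliers and $I_2$ those with zero multipliers. The problem is *degenerate* if $I_2\neq\emptyset$.

DEFINITION. A Kuhn–Tucker point is a *regular local solution* if the active constraint gradients are linearly independent and $\nabla_x^2L$ is positive definite on the common null space of the $\nabla g_i$, $i\in I_1$.

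Extrapolation along the trajectory $x(r)$ goes back to Fiacco and McCormick [4]. Jittorntrum and Osborne [7] showed that degeneracy slows the convergence of $x(r)$ to $r^{1/2}$. They measured closeness to degeneracy by the largest ratio $\gamma$ of two of the numbers $u_i\|\nabla g_i\|$ belonging to active constraints. Their derivative bounds led to the estimate

$$\gamma^{2k-1}\,r_1r_2\cdots r_k \tag{1.3}$$

for the error of polynomial extrapolation from $r_1,\dots,r_k$. The number of degenerate constraints plays no part in either exponent.

Later work shows that high order can be recovered for a *fixed* degenerate problem. Stoer and Wechs [10] proved that the paths of sufficient linear complementarity problems are analytic in $r^{1/2}$, and methods of arbitrarily high order are given in [11]. Reparametrizations for semidefinite problems are studied in [1, 8]. For nonlinear problems, see [13] on degenerate trajectories and [5] on high-order extrapolation. Lower bounds for arbitrary procedures are known for analytic functions with perturbed samples [3]. We know of no earlier determination of the best order obtainable from $k$ exact points of a barrier trajectory, uniformly as degeneracy is approached.

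To pose this question, fix a problem $P^0$ having a regular local solution $(x^0,u^0)$ with $I_2=\{1,\dots,d\}$, $d\ge1$. From now on $I_1$ and $I_2$ refer to $P^0$. Assume that $P^0$ is holomorphic near the closure of a complex ball $\Omega$ centred at $x^0$. Let $\mathcal P$ be the set of real problems $P$ which are holomorphic on $\Omega$ and satisfy $\sup_\Omega\|P-P^0\|<\eta$. Here $\eta$, and the number $r_0$ below, are any sufficiently small positive constants. Each $P\in\mathcal P$ has a trajectory $(x_P(r),u_P(r))$, $0\le r\le r_0$, near $(x^0,u^0)$.

DEFINITION. A *$k$-point procedure* selects distinct nodes $r_1,\dots,r_k\in(0,r_0]$, receives the data $(x_P(r_j),u_P(r_j))$, and returns an estimate of $x_P(0)$. Each node may be any function of the earlier data, and the estimate may be any function of all the data. The estimate is *consistent* if it equals $x_{P'}(0)$ for some $P'\in\mathcal P$ having the same data.

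The answers depend on the integers

$$N(M)=\sum_{l=1}^{M}\sum_{j=0}^{l}\binom{d-1}{j},\qquad N(0)=0,\quad N(1)=d.$$

Put

$$\nu=\min\{M;\ N(M)\ge k\},\qquad \rho=\frac12\min_{1\le M\le\nu}M\max\Big\{1,\frac{k}{N(M)}\Big\}. \tag{1.4}$$

Our main result, Theorem 5.1, is that every $k$-point procedure with nodes in $[r,r_0]$ has error at least a constant times $r^\rho$ on some problem of $\mathcal P$. Theorem 5.2 shows that $\rho$ is the exact order on certain subclasses of $\mathcal P$. These are defined by a genericity condition and contain problems arbitrarily close to degeneracy. On such subclasses, when $I_1\ne\emptyset$ and the $r_j\gamma^2$ are small, Theorem 4.1 shows that the best possible replacement for (1.3) is $\gamma^{2k-\nu}r_1\cdots r_k$.

TABLE 1.1. Values of $\rho$

| $d\ \backslash\ k$ | 1 | 2 | 3 | 4 | 5 | 6 | 8 | 12 |
|---|---|---|---|---|---|---|---|---|
| 1 | 1/2 | 1 | 3/2 | 2 | 5/2 | 3 | 4 | 6 |
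| 2 | 1/2 | 1/2 | 3/4 | 1 | 5/4 | 3/2 | 2 | 3 |
| 3 | 1/2 | 1/2 | 1/2 | 2/3 | 5/6 | 1 | 8/7 | 18/11 |
| 4 | 1/2 | 1/2 | 1/2 | 1/2 | 5/8 | 3/4 | 1 | 12/11 |

REMARK 1.1. Since $N(M)\ge M$, we have $2\rho\le\nu\le k$. Also

$$0\le 2^{d-1}M-N(M)\le\sum_{j\ge1}(j-1)\binom{d-1}{j}=(d-3)2^{d-2}+1 .$$

Together with $N(\nu-1)\le k-1$, this gives

$$\frac{k}{2^d}\le\rho\le\frac\nu2\le\frac{k}{2^d}+\frac{d-1}4 .$$

For large $k$, therefore, each nearly degenerate constraint halves the exponent.

The number $N(M)+1$ is the Hilbert function of the algebraic curve containing the trajectory of a generic model quadratic program. The degrees of such central curves are studied in [2, 6], although we need no results from those papers. The use of indistinguishable problems for lower bounds, and of consistent estimates for upper bounds, is standard in information-based complexity [12].

Section 2 relates the trajectory to the model, and Section 3 turns extrapolation into a question about functions vanishing at $k$ points of the trajectory. Sections 4 and 5 contain the theorems. The Appendix proves that the genericity condition holds almost everywhere.

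Our upper bounds serve to show that the exponents are exact, and we make no claim that consistent estimates are cheap to compute. The lower bounds concern extrapolation from the trajectory, and do not cover methods which also use derivatives of $f$ and the $g_i$.

## 2. On the form of the trajectory near a degenerate problem

Below, $C$ and $\kappa$ denote positive constants which may change from line to line. They and the constants in order estimates are independent of $P$, $r$ and the nodes.

We first eliminate the variables which take no part in the degeneracy, as in the theory of strong regularity [9]. For $y\in\mathbb C^d$ and $r\in\mathbb C$, consider

$$\nabla_xL(x,u)=0,\qquad g_i(x)=y_i\ \ (i\le d),\qquad u_ig_i(x)=r\ \ (i>d). \tag{2.1}$$

At $P^0,x^0,u^0$ the Jacobian of this system is non-singular. Indeed, a null vector $(\dot x,\dot u)$ has $\nabla g_i\dot x=0$ for active constraints and $\dot u_i=0$ for inactive ones. Hence $\dot x^{\mathrm T}\nabla^2_xL\,\dot x=0$, which gives $\dot x=0$ and then $\dot u=0$.

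By the implicit function theorem there are $a>0$ and a neighbourhood $\mathcal U$ of $(x^0,u^0)$ with the following property. For $P\in\mathcal P$ and $\|y\|,|r|\le a$, system (2.1) has a unique solution $(x,u)=Z_P(y,r)$ in $\mathcal U$. This solution is holomorphic in $(y,r)$ and Lipschitz in $P$. After reducing $a$ and $\eta$, its values lie in a fixed compact subset of $\mathcal U$.

Let $F_P(y,r)$ be the vector of components $u_1,\dots,u_d$ of $Z_P$, and write

$$F_P(y,r)=\delta c_P+H_Py+O(\|y\|^2+|r|),\qquad \delta=\delta(P)\ge0,\quad\|c_P\|=1. \tag{2.2}$$

Then $\delta=O(\eta)$. Let $X=\partial x/\partial y$ at $(0,0)$. Differentiating (2.1) gives $H_P=X^{\mathrm T}\nabla_x^2L\,X$, where $X$ is injective and $\nabla g_iX=0$ for $i\in I_1$. Thus the *reduced Hessians* $H_P$ are symmetric and close to the positive definite matrix $H^0=H_{P^0}$.

Equations (1.2), with the sign conditions, now reduce to

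$$y\ge0,\qquad F_P(y,r)\ge0,\qquad y_iF_{P,i}(y,r)=r,\quad i=1,\dots,d. \tag{2.3}$$

LEMMA 2.1. *If $a$, and then $\eta$ and $r_0$, are small enough, (2.3) has a unique solution $y_P(r)$ with $\|y\|\le a$ for each $0\le r\le r_0$. It satisfies*

$$\|y_P(r)\|\le C(\delta+r^{1/2}),\qquad \|y_P(r)-y_P(0)\|\le Cr^{1/2}.$$

*Writing $(x_P(r),u_P(r))=Z_P(y_P(r),r)$, we have for $P,P'\in\mathcal P$*

$$\|x_P(0)-x_{P'}(0)\|\le C\,\|(Z_P-Z_{P'})(y_P(0),0)\|. \tag{2.4}$$

PROOF. On the real ball the symmetric part of $\partial F_P/\partial y$ is uniformly positive definite. Hence $y\mapsto y-\tau F_P(y,r)$ is a uniform contraction for a small fixed $\tau>0$. Follow it by the function

$$v\mapsto\tfrac12\big(v+(v^2+4\tau r)^{1/2}\big),$$

applied to each component. This function has Lipschitz constant at most 1, and the fixed points of the composite map are exactly the solutions of (2.3).

The composite moves the origin by $O(\delta+r^{1/2})$, so it maps the ball into itself. This gives existence, uniqueness and the first estimate. The distance between the fixed points of two uniform contractions is bounded by a constant times the difference of the maps at either fixed point. Comparing $r$ with $0$, and then $P$ with $P'$, gives the other estimates. ∎

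For $r>0$ the point $x_P(r)$ is a local minimum of the barrier function. Its Hessian there is $\nabla_x^2L+r^{-1}\sum u_i^2\nabla g_i^{\mathrm T}\nabla g_i$, which is positive definite by regularity.

Let $\Theta$ be the set of pairs $(H,c)$ with $H$ symmetric positive definite, $c>0$ and $\|c\|=1$. For compact $K\subset\Theta$, put

$$\mathcal P(K)=\{P\in\mathcal P;\ \delta(P)>0,\ (H_P,c_P)\in K\}.$$

REMARK 2.1. If $P\in\mathcal P(K)$, then $y_P(0)=0$ and the first $d$ multipliers at the solution form the vector $\delta c_P$. So $P$ is non-degenerate. If $I_1\ne\emptyset$, the measure of [7] satisfies $\kappa/\delta\le\gamma\le C/\delta$. We use $\delta$ because it also covers the case $I_1=\emptyset$.

With $y=\delta Y$ and $r=\delta^2t$, the equations in (2.3) become

$$Y_i\big(c_P+H_PY+O(\delta(\|Y\|^2+|t|))\big)_i=t. \tag{2.5}$$

Write $Y_P(t)=y_P(\delta^2t)/\delta$. The limiting system is the *model*

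$$Y\ge0,\qquad c+HY\ge0,\qquad Y_i(c+HY)_i=t. \tag{2.6}$$

The contraction argument shows that (2.6) has a unique solution $Y(t)$ for every $t\ge0$. When $c>0$ this solution is real analytic on $t\ge0$, since the Jacobian $\operatorname{diag}(c+HY)+\operatorname{diag}(Y)H$ is non-singular.

We need two complex continuations of the trajectory, one for $r\ll\delta^2$ and one for $r\gg\delta^2$.

LEMMA 2.2. *Let $K\subset\Theta$ be compact and $P\in\mathcal P(K)$.*

(i) *There is $t_0>0$, independent of $P$, such that $Y_P$ extends to a uniformly bounded holomorphic solution of (2.5) on $|t|\le t_0$.*

(ii) *There are $R,z_0>0$, independent of $P$ and $K$, with the following properties. If $R\delta<z_0$, the equations in (2.3) have a holomorphic solution $(y[z],r[z])$ on the annulus $R\delta\le|z|\le z_0$, real for real $z$, with $y_1[z]=z$. If $r\le r_0$ and $r/\delta^2$ is large enough, then $(y_P(r),r)=(y[z],r[z])$ for a value $z$ satisfying*

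$$2R\delta\le z\le z_0/2,\qquad \kappa r^{1/2}\le z\le Cr^{1/2}.$$

*Similarly, for large $t$ the model trajectory is given by functions $(Y[\zeta],t[\zeta])$ of $\zeta=Y_1$, with poles of orders one and two at infinity.*

(iii) *Suppose that $\delta\to0$ and $(H_P,c_P)\to(H,c)$ along a sequence of problems. Then $Y_P(t)\to Y(t)$ uniformly on $|t|\le t_0$ and on bounded subsets of $[0,\infty)$. Also $(y[\delta\zeta]/\delta,\ r[\delta\zeta]/\delta^2)\to(Y[\zeta],t[\zeta])$ uniformly on $|\zeta|=R$.*

PROOF. Part (i) follows from the implicit function theorem at $Y=0$, $t=0$, where the Jacobian is $\operatorname{diag}(c_P)$. For positive $t$ the solution is positive, so by uniqueness it is the trajectory.

For (ii), put $y=zW$, $W_1=1$, $r=z^2\omega$ and $w=\delta/z$. The equations become

$$W_i\big(wc_P+H_PW+zE_P(z,W,\omega)\big)_i=\omega,$$

with $E_P$ holomorphic and uniformly bounded. At $z=w=0$ there is a positive solution, obtained by rescaling the solution of (2.6) for $c=0$, $t=1$. The linearized equations there are

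$$\big(H_P+\omega\operatorname{diag}(W_i^{-2})\big)\dot W=\dot\omega\,(W_1^{-1},\dots,W_d^{-1})^{\mathrm T}.$$

They give $\dot W=\dot\omega W/(2\omega)$, so $\dot W_1=0$ forces $\dot W=0$ and $\dot\omega=0$.

The implicit function theorem therefore applies, uniformly in $P$, for $|z|\le z_0$ and $|w|\le1/R$. For real $z,w$, the components of $W$ and the number $\omega$ stay between two positive constants. The intermediate value theorem and uniqueness in Lemma 2.1 now give (ii), provided $r_0$ is small compared with $z_0^2$. The model is the case $E_P=0$.

In (iii), the two complex limits follow from continuous dependence in the implicit function theorem. On bounded real intervals $Y_P$ is bounded by Lemma 2.1, and every limit point solves (2.6). This proves the remaining assertion. ∎

## 3. Functions vanishing on the trajectory

Give each $Y_i$ weight 1 and give $t$ weight 2. Call the monomials

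$$t^j\prod_{i\in S}Y_i,\qquad j\ge0,\quad S\subset\{1,\dots,d\},$$

*basic*, and let $V_M$ be the span of those of weight at most $M$. Their generating function by weight is

$$\frac{(1+\xi)^d}{1-\xi^2}=\frac{(1+\xi)^{d-1}}{1-\xi},$$

so $\dim V_M=N(M)+1$. For $p\in V_M$, let $\|p\|$ be the largest modulus of a coefficient, and write $p[\zeta]=p(Y[\zeta],t[\zeta])$. The Laurent series of $p[\zeta]$ at infinity has no power above $\zeta^M$.

DEFINITION. The pair $(H,c)$ is *generic* if the following hold for $0\le M\le\nu$.

- **(G1)** Every polynomial homogeneous of weight $M$ is congruent, modulo the polynomials $Y_i(HY)_i-t$, to a combination of basic monomials of weight $M$.
- **(G2)** An element $p\in V_M$ is determined by the first $N(M)+1$ Taylor coefficients of $p(Y(t),t)$ at $t=0$.
- **(G3)** It is also determined by the coefficients of $\zeta^l$ in $p[\zeta]$ for $M-N(M)\le l\le M$.
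- **(G4)** It is also determined by $p(0,0)$ and the coefficients of $\zeta^l$ for $M-N(M)<l\le M$.

Theorem A.1 shows that the generic pairs form an open dense subset of $\Theta$ of full measure.

LEMMA 3.1. *Let $K$ be a compact set of generic pairs and $P\in\mathcal P(K)$. Let $\phi(y,r)$ be holomorphic with $|\phi|\le1$ for $\|y\|,|r|\le a$. Then there is $p\in V_{\nu-1}$ with $p(0,0)=\phi(0,0)$, whose coefficients of weight $l$ are $O(\delta^l)$, such that*

$$\phi(\delta Y,\delta^2t)=p(Y,t)+O(\delta^\nu) \tag{3.1}$$

*uniformly over the complex solutions $(Y,t)$ of (2.5) in any fixed bounded set.*

PROOF. Say that a monomial of weight $l$ with coefficient $O(\delta^e)$ has type $(e,l)$. By Taylor's theorem, the left side of (3.1) is a sum of terms of types $(l,l)$, $l<\nu$, with remainder $O(\delta^\nu)$. On the solutions of (2.5) we have, with a remainder of the same order,

$$Y_i(H_PY)_i-t=-c_{P,i}Y_i+Y_i\cdot\{\text{terms of types }(j,j+1),\ 1\le j<\nu\}.$$

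By (G1), a non-basic term of type $(e,l)$ can therefore be replaced by basic terms of type $(e,l)$, terms of type $(e,l-1)$, and terms of types $(e+j,l+j)$ with $j\ge1$. The constants are uniform because $K$ is compact.

Repeat this operation, moving terms with $e\ge\nu$ into the remainder. Each new non-basic term has larger $e$, or the same $e$ and smaller $l$, so the process ends. It preserves $e\ge l$ and never creates a constant term. ∎

The next two lemmas connect such functions with extrapolation.

LEMMA 3.2. *For $P\in\mathcal P(K)$, the error of a consistent estimate is at most $C\sup|\phi(0,0)|$. The supremum is over the functions $\phi$ of Lemma 3.1 which vanish at the $k$ points $(y_P(r_j),r_j)$.*

PROOF. The data determine $y_P(r_j)$, since $y_i=r/u_i$. If $P'$ has the same data, each component of $Z_P-Z_{P'}$ is therefore a uniformly bounded holomorphic function vanishing at these points. Apply (2.4) with $y_P(0)=0$. ∎

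For the lower bounds we use a variant of the family in [7, Remark 3.2]. Let $g=(g_1^0,\dots,g_d^0)^{\mathrm T}$ collect the degenerate constraints of $P^0$. Given $(H,c)\in\Theta$, let $P_\delta$ have the constraints of $P^0$ and the objective

$$f^0+\delta c^{\mathrm T}g+\tfrac12g^{\mathrm T}(H-H^0)g. \tag{3.2}$$

There is $\eta_1>0$ such that $\sup_\Omega\|P_\delta-P^0\|<\eta/2$ whenever $\|H-H^0\|<\eta_1$ and $\delta$ is small. We also take $\eta_1$ small enough for uniqueness in (2.1) to give

$$F_{P_\delta}=F_{P^0}+\delta c+(H-H^0)y .$$

Thus the quantities in (2.2) for $P_\delta$ are exactly $\delta$, $c$ and $H$.

DEFINITION. A set $K$ is *admissible* if it is a non-empty compact set of generic pairs satisfying $\|H-H^0\|<\eta_1$.

By density, admissible sets exist for every $P^0$ and every small $\eta$.

LEMMA 3.3. *Let $\phi(y)$ be a real polynomial of degree at most $k$, with coefficients bounded by a fixed constant, which vanishes at the points $y_{P_\delta}(r_j)$. Then there is $P'\in\mathcal P$ with the same $\delta,c,H$ and the same data as $P_\delta$, such that*

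$$\|x_{P'}(0)-x_{P_\delta}(0)\|\ge\kappa|\phi(0)|.$$

*Consequently, a procedure which selects these nodes on $P_\delta$ has error at least $\frac12\kappa|\phi(0)|$ on $P_\delta$ or on $P'$.*

PROOF. Take a real unit vector $v$ and put

$$\Phi(x)=x+\alpha\,\phi(g(x))\,v,\qquad P'=P_\delta\circ\Phi .$$

For a small fixed $\alpha>0$ we have $P'\in\mathcal P$ and $\|\nabla\Phi-I\|\le\frac12$ on $\Omega$. In particular $\Phi$ is injective.

If $(x',u')=Z_{P'}(y,r)$, the chain rule shows that $(\Phi(x'),u')$ solves (2.1) for $P_\delta$. This point lies in $\mathcal U$ when $\alpha$ is small. Hence $F_{P'}=F_{P_\delta}$, and

$$\Phi(x_{P'}(r))=x_{P_\delta}(r),\qquad u_{P'}(r)=u_{P_\delta}(r).$$

Since $\Phi$ fixes each $x_{P_\delta}(r_j)$, the data agree. With $x^*=x_{P_\delta}(0)$ we have

$$\|x^*-x_{P'}(0)\|\ge\tfrac12\|\Phi(x^*)-\Phi(x_{P'}(0))\|=\tfrac12\|\Phi(x^*)-x^*\|=\tfrac12\alpha|\phi(0)|.$$

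By induction the procedure selects the same nodes on both problems, and it then returns the same estimate. ∎

## 4. The best power of the measure of degeneracy

We begin with the range in which [7] recommends extrapolation, where the nodes are small compared with $\delta^2$.

THEOREM 4.1. *Let $K$ be admissible. There are positive constants $\epsilon,\delta_0,\kappa,C$ with the following properties.*

(i) *For every $P\in\mathcal P(K)$ and distinct nodes $r_j\le\epsilon\,\delta(P)^2$, every consistent estimate has error at most $C\,\delta^{\nu-2k}r_1\cdots r_k$.*

(ii) *Let $0<\delta\le\delta_0$. For every $k$-point procedure with nodes at most $\epsilon\delta^2$, there is $P\in\mathcal P(K)$ with $\delta(P)=\delta$ on which the error is at least $\kappa\,\delta^{\nu-2k}r_1\cdots r_k$.*

PROOF. Put $t_j=r_j/\delta^2$ and take $\epsilon\le t_0/2$.

(i) Let $\phi$ be as in Lemma 3.2, and put $\chi(t)=\phi(\delta Y_P(t),\delta^2t)$. We claim that $\chi=O(\delta^\nu)$ on $|t|\le t_0$. This is trivial for $\delta\ge\delta_0$.

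For $\delta<\delta_0$, take $p$ from Lemma 3.1. Since $N(\nu-1)+1\le k$, the divided differences $\chi[t_1,\dots,t_j]$ vanish for $j\le N(\nu-1)+1$. By (3.1) and Cauchy's formula, the same divided differences of $p(Y_P(t),t)$ are $O(\delta^\nu)$.

For small $\epsilon$ and $\delta_0$, Lemma 2.2(iii) shows that the linear map from $p$ to these divided differences is close to the map in (G2). That map has a uniformly bounded inverse over $K$. Hence $\|p\|=O(\delta^\nu)$, which proves the claim.

The maximum principle applied to $\chi(t)/\prod(t-t_j)$ now gives

$$|\phi(0,0)|\le C\delta^\nu t_1\cdots t_k,$$

and (i) follows from Lemma 3.2.

(ii) Fix $(H,c)\in K$ and run the procedure on $P=P_\delta$. For $p\in V_M$ define

$$\tilde p(Y)=p\big(Y,\;Y_1(c+HY)_1\big),\qquad \phi_p(y)=\delta^M\tilde p(y/\delta). \tag{4.1}$$

Then $\tilde p=p$ on the model trajectory. The polynomial $\phi_p$ has degree at most $M$ and coefficients $O(\|p\|)$.

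Take $M=\nu$, and consider the $k+1$ successive divided differences of $\tilde p(Y_P(t))$ on $t_1,\dots,t_k,0$. Since $k\le N(\nu)$, condition (G2) and Lemma 2.2(iii) allow us to prescribe them as $0,\dots,0,1$, with $p$ real and $\|p\|\le C$. Then $\phi_p$ vanishes at the nodes, and Newton's interpolation formula gives $|\phi_p(0)|=\delta^\nu t_1\cdots t_k$. Lemma 3.3 completes the proof. ∎

REMARK 4.1. We have $\nu=1$ exactly when $k\le d$. In the setting of Theorem 4.1 with $I_1\ne\emptyset$, no procedure can then reduce the power of $\gamma$ in (1.3). For $k>d$ the power can be reduced by exactly $\nu-1$. With one nearly degenerate constraint, for example, $\gamma^{2k-1}$ can be replaced by $\gamma^k$.

## 5. The best uniform order of extrapolation

We now let $\delta$ vary freely. A small example shows why the worst problems can have $\delta$ much smaller than $r^{1/2}$.

EXAMPLE. Let $k\ge2$ and $\lambda=r^{k/4}/3$, with $r\le1$. Minimize

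$$\tfrac12(x_1^2+x_2^2)+4\lambda x_1+2\lambda x_2+\tfrac12\big(x_3-\alpha\phi(x_1,x_2)\big)^2$$

subject to $x_1,x_2\ge0$. Put $q_1=x_1+2\lambda$, $q_2=x_2+\lambda$ and $\sigma=q_1+q_2$. Whatever $\phi$ may be, the trajectory has

$$q_1^2=r'+4\lambda^2,\qquad q_2^2=r'+\lambda^2,\qquad x_3=\alpha\phi$$

at parameter $r'$. Thus $(q_1-q_2)\sigma=3\lambda^2$.

Given nodes $r_j\ge r$, let $\sigma_j\ge2r^{1/2}$ be the corresponding values of $\sigma$. Put $Q(\sigma)=\prod(1-\sigma/\sigma_j)$ and

$$\phi=q_1-q_2+3\lambda^2\,\frac{Q(\sigma)-1}{\sigma}.$$

This is a polynomial whose coefficients stay bounded as $r\to0$. On the trajectory it equals $(q_1-q_2)Q(\sigma)$, so it vanishes at the nodes and is at least $2^{-k}\lambda$ at the solution. The data are therefore independent of $\alpha$, while the solution moves by at least $2^{-k}|\alpha|r^{k/4}/3$. For small fixed $\alpha$ these problems are uniformly strongly convex on a fixed ball, and their only constraints are two bounds.

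In general the part of $q_1-q_2$ is played by the element of $V_M$ which decays fastest along the model trajectory.

THEOREM 5.1. *Let $K$ be admissible. There is $\kappa>0$ such that, for all small $r$, every $k$-point procedure with nodes in $[r,r_0]$ has error at least $\kappa r^\rho$ on some $P\in\mathcal P(K)$. In particular this lower bound holds on $\mathcal P$, with no genericity assumption on $P^0$.*

PROOF. Fix $(H,c)\in K$, and let $M$ attain the minimum in (1.4). Write $N=N(M)$, $b=N-M\ge0$ and $s=r^{1/2}\le1$. For a small constant $\epsilon\le1$, put

$$\delta=\epsilon\,s^{\max\{1,k/N\}}.$$

Then

$$\delta\le\epsilon s,\qquad\delta^N\le s^k,\qquad\delta^M=\epsilon^Mr^\rho. \tag{5.1}$$

Run the procedure on $P_\delta$. By Lemma 2.2(ii), its nodes correspond to distinct points $z_j$ of the annulus with $\kappa s\le z_j\le z_0/2$. Put

$$Q(z)=\prod_{j=1}^k(1-z/z_j). \tag{5.2}$$

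On $|z|=R\delta$ we have $Q=1+O(\epsilon)$. For $p\in V_M$, with $\phi_p$ as in (4.1), the function

$$\Psi(z)=\phi_p(y[z])/Q(z)$$

is holomorphic for $R\delta\le|z|<\min z_j$. By Lemma 2.2(iii), $\delta^{-M}\Psi(\delta\zeta)\to p[\zeta]$ on $|\zeta|=R$ as $\epsilon\to0$. The convergence is uniform in $r$, in the nodes, and in $\|p\|\le1$.

By (G3), for small $\epsilon$ there is a unique $p\in V_M$ such that the Laurent series of $\delta^{-M}\Psi(\delta\zeta)$ has coefficient 1 at $\zeta^{-b}$ and coefficient 0 at $\zeta^l$ for $-b<l\le M$. This $p$ is real. As $\epsilon\to0$ it tends to a non-zero $p^*$ with $p^*[\zeta]=O(\zeta^{-b})$, and (G4) gives $p^*(0,0)\neq0$. We may therefore fix $\epsilon$ so that

$$\|p\|\le C,\qquad|p(0,0)|\ge\kappa. \tag{5.3}$$

Write $\Psi=\Psi_-+\Psi_+$, where $\Psi_+$ contains the strictly positive powers of $z$. By the choice of $p$, the series $\Psi_-$ contains no power above $z^{-b}$. Cauchy's estimates on $|z|=R\delta$ give

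$$|\Psi_-(z)|\le C\delta^M(\delta/|z|)^b,\qquad|z|\ge2R\delta. \tag{5.4}$$

Now consider

$$T(z)=\phi_p(y[z])-Q(z)\Psi_-(z).$$

This function is holomorphic for $R\delta<|z|\le z_0$, and equals $Q\Psi_+$ near the inner circle. It therefore extends to the disc $|z|\le z_0$, with $T(0)=0$. On $|z|=z_0$ we have $|Q|\le Cs^{-k}$, so (5.1) and (5.4) give

$$|T|\le C+Cs^{-k}\delta^{N}\le C.$$

Let $T_k$ be the polynomial of degree at most $k$ interpolating $T$ at $0,z_1,\dots,z_k$. These points lie in $|z|\le z_0/2$. Cauchy's formula therefore bounds the divided differences of $T$, and hence the coefficients of $T_k$, however close together the points may be.

Since $Q(z_j)=0$, the real polynomial

$$\phi(y)=\phi_p(y)-T_k(y_1)$$

vanishes at every $y[z_j]$. It has degree at most $k$ and bounded coefficients. By (5.1) and (5.3),

$$|\phi(0)|=\delta^M|p(0,0)|\ge\kappa r^\rho .$$

The result follows from Lemma 3.3. ∎

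THEOREM 5.2. *Every generic pair $(H,c)$ with $\|H-H^0\|<\eta_1$ has an admissible neighbourhood $K$ in $\Theta$ with the following property. For all small $r$ there is a $k$-point procedure with nodes in $[r,2r]$ whose error is at most $Cr^\rho$ on every $P\in\mathcal P(K)$.*

PROOF. Start with any admissible neighbourhood $K_0$, and use a consistent estimate. We must bound $|\phi(0,0)|$ for the functions of Lemma 3.2. Put $t=r/\delta^2$ and $s=r^{1/2}$. There are three ranges of $t$, and the choice of nodes matters only in the last.

*(a) Small $t$.* There is $t_->0$ such that Theorem 4.1(i) applies whenever $t\le t_-$. The error is then at most

$$Cr^{\nu/2}t^{k-\nu/2}\le Cr^\rho .$$

*(b) Large $t$.* We claim that there is $t_+>t_-$ such that $|\phi(0,0)|\le Cr^\rho$ whenever $t\ge t_+$, for all $P\in\mathcal P(K_0)$ and all distinct nodes in $[r,2r]$.

Otherwise there is a sequence of problems, nodes and functions along which $t\to\infty$ and $|\phi(0,0)|/r^\rho\to\infty$. Then $\delta\to0$, and we may assume that $(H_P,c_P)$ converges in $K_0$.

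Take $p$ from Lemma 3.1 and put $A=\|p\|\ge|\phi(0,0)|$. We have $\delta^\nu\le r^{\nu/2}\le r^\rho=o(A)$. Along a subsequence, $p/A\to q\ne0$. Let $M<\nu$ be the highest weight occurring in $q$. The coefficient bounds in Lemma 3.1 give

$$A=O(\delta^M). \tag{5.5}$$

By (G3) for the limiting pair, $q[\zeta]$ has a term $\mu\zeta^{-j}$ with $\mu\ne0$ and $j\le N(M)-M$.

With $Q$ as in (5.2), the function $\psi(z)=\phi(y[z],r[z])/Q(z)$ is holomorphic on the whole annulus. We compute its coefficient of $z^{-j}$ on each boundary circle.

On the outer circle $|Q|\ge\kappa s^{-k}$, so the coefficient is $O(s^k)$. On the inner circle $Q\to1$, and (3.1) and Lemma 2.2(iii) give $\psi(\delta\zeta)/A\to q[\zeta]$. So the same coefficient is $A\delta^j(\mu+o(1))$. It follows that

$$A\,\delta^{N(M)-M}=O(s^k). \tag{5.6}$$

If $M=0$, then $A=O(r^{k/2})=O(r^\rho)$. If $M\ge1$, eliminating $\delta$ between (5.5) and (5.6) gives $A^{N(M)/M}=O(s^k)$. As $N(M)<k$, definition (1.4) yields

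$$A=O\big(r^{kM/(2N(M))}\big)=O(r^\rho).$$

Both cases contradict $r^\rho=o(A)$, and the claim follows.

*(c) $t_-\le t\le t_+$.* Let $Y$ be the model trajectory of the given pair $(H,c)$, and let $J=[t_-/2,2t_+]$. By (G2) and analyticity, no non-zero $p\in V_{\nu-1}$ vanishes on an arc of this trajectory. Also $V_{\nu-1}$ contains the constants and has dimension at most $k$.

For each $\bar t\in J$ we can therefore choose distinct $\tau_1=1,\tau_2,\dots,\tau_k$ in $[1,2]$ such that evaluation at the parameters $\bar t\tau_j$ is injective on $V_{\nu-1}$. Injectivity persists under small changes of $\bar t$. By compactness, the choices $\tau_j(\bar t)$ can be taken from a finite list so that, for some $\theta>0$,

$$\max_j|p(Y(t'\tau_j),t'\tau_j)|\ge\theta\|p\|\qquad\text{whenever }|t'-\bar t|\le\theta. \tag{5.7}$$

The procedure takes $r_1=r$. From the first data it forms $\bar u=(u_1,\dots,u_d)^{\mathrm T}$, $y_i=r/u_i$ and

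$$\bar t=r/\|\bar u-Hy\|^2 .$$

If $\bar t\in J$, it uses the nodes $r\tau_j(\bar t)$. Otherwise it uses any distinct nodes in $[r,2r]$.

In the present range $y=O(\delta)$ and $r=O(\delta^2)$, so (2.2) gives

$$\|\bar u-Hy\|=\delta\big(1+O(\|H_P-H\|+\delta)\big).$$

If $K\subset K_0$ and $r$ are small enough, then $\bar t\in J$ and $|t-\bar t|\le\theta$. By Lemma 2.2(iii) we may also arrange that (5.7) holds at $t'=t$ with $Y_P$ in place of $Y$ and lower bound $\frac12\theta\|p\|$.

Since $\phi$ vanishes at the nodes, (3.1) now gives

$$|\phi(0,0)|\le\|p\|=O(\delta^\nu)=O(r^{\nu/2})=O(r^\rho).\qquad∎$$

REMARK 5.1. By Lemma 2.1, the single point $x_P(r)$ has error $O(r^{1/2})$ throughout $\mathcal P$. For $k\le d$ the best order on all of $\mathcal P$ is therefore exactly $\frac12$, and at least $d+1$ minimizations are needed before extrapolation can improve it. For $k>d$ we have proved that $\rho$ is attained on the classes of Theorem 5.2. We do not assert that it is attained on all of $\mathcal P$, where the remaining problems may force a lower order.

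## Appendix

THEOREM A.1. *For every $d$ and $k$, the generic pairs form an open dense subset of $\Theta$ whose complement has measure zero.*

PROOF. Multiplying $c$ by $\lambda>0$ multiplies $Y$ and $\zeta$ by $\lambda$ and $t$ by $\lambda^2$. This affects none of (G1)–(G4), so we may drop the normalization $\|c\|=1$.

The pairs with $H$ positive definite and $c>0$ form a connected open set. By the implicit function theorem, the Taylor and Laurent coefficients in (G2)–(G4) are real analytic on this set. For each $M$, each of the four conditions therefore says that a real analytic function does not vanish. For (G1) the function is a sum of squares of minors, and for the others it is a determinant. It suffices to find one pair for each condition and each $M$. The case $M=0$ is trivial.

*Condition (G1).* This holds for $H=I$, since $Y_i^2$ can then be replaced by $t$.

*Condition (G2).* Take $H=I$ and distinct $c_i>0$. Then

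$$Y_i(t)=q_i(t)-c_i/2,\qquad q_i(t)=(t+c_i^2/4)^{1/2}.$$

The restrictions of the elements of $V_M$ to the trajectory form the span of the functions

$$t^j\prod_{i\in S}q_i(t),\qquad|S|+2j\le M. \tag{A.1}$$

Continuation around $-c_i^2/4$ changes the sign of $q_i$ alone. Hence these functions are linearly independent, and their Wronskian is non-zero at some $t_1>0$. Translation by $t_1$ carries their span to the corresponding span with $c_i^2+4t_1$ in place of $c_i^2$. Thus (G2) holds for the latter pair.

*Conditions (G3) and (G4).* Keep $H=I$ and distinct $c_i$. We use a projective transformation to send the point $Y(t_1)$ to infinity. Put

$$\beta=\frac1{c^{\mathrm T}Y(t_1)},\qquad D=1-\beta c^{\mathrm T}Y,\qquad H'=I+\beta cc^{\mathrm T}.$$

The matrix $H'$ is symmetric positive definite. Along the trajectory, $D$ is positive on $[0,t_1)$ and has a simple zero at $t_1$. With $Y'=Y/D$ and $t'=t/D^2$, we find

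$$c+H'Y'=(c+Y)/D,\qquad Y_i'(c+H'Y')_i=t'.$$

So $(Y',t')$, for $0\le t<t_1$, is the model trajectory of $(H',c)$. Its coordinate $\zeta=Y_1/D$ has a simple pole at $t_1$.

For $p\in V_M$, the polynomial $D^Mp(Y/D,t/D^2)$ has weight at most $M$. The relations $Y_i^2=t-c_iY_i$ reduce it to an element $\Lambda_\beta p$ of $V_M$. The linear map $\Lambda_\beta$ depends polynomially on $\beta$, is the identity at $\beta=0$, and preserves the constant term. Since $\beta\to0$ as $t_1\to\infty$, it is invertible for large $t_1$. Moreover,

$$\zeta^{-M}p(Y',t')=Y_1(t)^{-M}(\Lambda_\beta p)(Y(t),t). \tag{A.2}$$

Let $V_M^0$ be the subspace of $V_M$ with zero constant term; its dimension is $N(M)$. By the independence of (A.1), the Wronskians of $V_M$ and $V_M^0$ along $Y(t)$ have only isolated zeros. Choose a large $t_1$ at which neither vanishes.

By (A.2), the first $l$ Laurent coefficients of $p(Y',t')$, counted down from $\zeta^M$, vanish exactly when $\Lambda_\beta p$ vanishes to order at least $l$ at $t_1$. For $l=N(M)+1$ this forces $p=0$. For $l=N(M)$ and $p\in V_M^0$ it again forces $p=0$. These are (G3) and (G4) for $(H',c)$. ∎
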